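# Oligopolistic Packet Routing without the Braess Graph

Claude

*Autonomous unpublished manuscript*

**Abstract**

In an oligopolistic competitive packet routing game, $n$ players route $K$ packets through a network over time. Each player minimizes the total arrival time of her packets, and a global priority list on the players resolves conflicts. For games with one source and one sink, the worst-case price of anarchy of pure Nash equilibria is known to be $n$, and $(n+1)/2$ for equal demands. The known matching examples are built on the Braess graph. We ask what is gained by restricting these games to series-parallel networks. In terms of $n$ alone nothing is gained: both bounds are tight on chains of parallel edges. In terms of $K$ and the maximum number $D$ of edges on a source-sink path, there is a gain. We prove that the worst-case price of anarchy on series-parallel networks is $\Theta(\min\{n,\sqrt K,D/\log D\})$, whereas it is $\Theta(\min\{n,K,D\})$ on general networks. For networks of serial-parallel width at most $w$ and $n\le K$, we prove the tight bound $\Theta(\min\{n,\sqrt{wK}\})$.

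**2012 ACM Subject Classification** Networks → Network algorithms

**Keywords and phrases** Competitive Packet Routing, Price of Anarchy, Priority Policy, Series-Parallel Networks, Flows over Time

## 1 Introduction

When several fleet operators share a road network, somebody has to decide whose vehicles go first. Peis, Tauer, Timmermans and Vargas Koch [8] study the simplest rule, a fixed ranking of the operators. Each operator ("player") chooses routes and release times for her vehicles ("packets") so as to minimize their total arrival time. A full edge is closed to players of lower rank.

If all players share one source and one sink, some equilibrium is socially optimal, but others can be worse by a factor approaching the number $n$ of players. The examples in [8] use the generalized Braess graph. It consists of many parallel paths and one zigzag path that meets all of them, so a single packet can close the whole network for one time step.

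A city planner might conclude that the zigzag is to blame. In a series-parallel network, a path meets each minimal cut exactly once, and closing the network takes as many packets as a cut can carry. We therefore ask how inefficient prioritized fleets can be in such a network.

It turns out that fleets have a second way to obstruct the network. Packets that would have to queue at the destination anyway can travel as a slow convoy that fills one edge after another. This *rolling roadblock* costs their owner nothing, and it works on a chain of parallel edges. However, it needs more packets and longer paths than the zigzag. We determine how many of each, up to constant factors.

### Contributions

All results concern pure Nash equilibria of single commodity games. As in [8], individual edges may have transit time zero. The table shows the worst price of anarchy (PoA) with at most $n$ players, at most $K\ge n$ packets and, where $D$ appears, at most $D$ edges per source-sink path.

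| Networks | Worst-case PoA | Result |
|---|---|---|
| series-parallel | $\Theta(\min\{n,\sqrt K,D/\log D\})$ | Theorem 6 |
| serial-parallel width at most $w$ | $\Theta(\min\{n,\sqrt{wK}\})$ | Theorem 14 |
| arbitrary | $\Theta(\min\{n,D\})$ | Corollary 13 |

The first line is our main result. Its lower bound holds on chains of parallel edges and with equal demands. If $K$ and $D$ are unrestricted, chains even attain the exact bounds $n$ and $(n+1)/2$ of [8] in the limit (Theorem 10).

In Section 3, we derive an inequality for the cuts that an equilibrium must keep closed. In Section 4, we apply it on all time scales at once, which saves the factor $\log D$, and we match the result with a hierarchy of rolling roadblocks. Section 5 treats networks that are not series-parallel.

### Related Work

Atomic routing games over time with forwarding policies go back to Hoefer et al. [4]. Harks et al. [3] study priority lists when each player has one packet, and prove the tight bound $(n+1)/2$ for single commodity games. They, and before them Kulkarni and Mirrokni [5], also bound the PoA of multi commodity games in terms of a dilation parameter. Our model is from [8], and we use the following result.

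> **[8, Theorems 9 and 11].** The PoA of a single commodity game is at most $n$. If all demands are equal, it is at most $(n+1)/2$.

Scheffler, Strehler and Vargas Koch [9] obtain the tight bound $(n+1)/2$ for priorities on edges, again with the Braess graph. Closest to our question is the work of Schmand, Schürenberg and Strehler [10] on chains of parallel edges. For single-packet players under the FIFO policy, they show that uniformly fastest route equilibria have at most twice the optimal makespan. In our model, no constant bound holds on chains, for either total arrival time or makespan. We are not aware of earlier bounds specific to series-parallel networks in the models of [3, 8].

In static selfish routing, Milchtaich [7] showed that series-parallel networks are exactly the undirected two-terminal networks without Braess's paradox. Serial-parallel width is due to Meir and Parkes [6] and was studied further by Deligkas and Meir [1]. Our upper bounds use cuts that move over time, an idea of Ford and Fulkerson [2].

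## 2 Preliminaries

### The Model

We are given a directed multigraph with a source $s$ and a sink $t$. Each edge $e$ has an integral transit time $\tau_e\ge0$ and an integral capacity $u_e\ge1$. The transit time $S$ of a shortest $s$-$t$-path is assumed to be positive. Every simple $s$-$t$-path has at most $D$ edges.

The players $1,\dots,n$ are numbered by priority. Player $i$ owns $k_i\ge1$ packets, and $K=\sum_i k_i$. Her strategy lists a simple $s$-$t$-path and a nonnegative integral release time for each packet.

A *slot* is a pair $(e,\sigma)$ of an edge and a time. A set of packets *fills* the slot if $u_e$ of them enter $e$ at time $\sigma$. Packets are embedded one at a time, by player and then by position in the player's list. After its release, a packet enters each edge of its path at the first possible time at which the slot is not filled by previously embedded packets. In particular, a player is affected only by her predecessors.

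A player's cost is the sum of the arrival times of her packets, and the social cost $C$ is the sum over all players. In an *equilibrium*, no player can lower her cost by deviating. The PoA is the largest ratio of an equilibrium's social cost to the minimum social cost $C(OPT)$.

A *trip* is an $s$-$t$-walk $e_1,e_2,\dots$ with integral entry times $\sigma_1\ge0$ and $\sigma_{j+1}\ge\sigma_j+\tau_{e_j}$. It is *non-waiting* if all of the latter inequalities are tight. A *schedule* is a family of trips that respects the capacity of every slot. A schedule of non-waiting trips on simple paths is the outcome of the corresponding strategies, whatever the order of embedding.

### Series-parallel networks and gated chains

A network is *series-parallel* if it arises from single edges by series and parallel compositions. A *chain* is a series composition of bundles of parallel edges.

A *cut* is an edge set that meets every $s$-$t$-path. The *serial-parallel width* [6], or *width*, is the largest number of edges shared by a simple $s$-$t$-path and an inclusion-minimal cut. A minimal cut of a series composition is a minimal cut of one part. A minimal cut of a parallel composition consists of a minimal cut of each part. By induction, series-parallel networks have width one.

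▶ **Definition 1.** The *gated chain* with parameters $m,c,L$ is the series composition of the following bundles.

- There are $m$ *gates*, numbered $0,\dots,m-1$. Each is a single edge of capacity $c$ and transit time $0$.
- Each gate is followed by parallel edges of capacity $K$ and transit times $0,1,\dots,K$.
- The last bundle consists of a *fast exit* of capacity $1$ and transit time $1$, and a *slow exit* of capacity $c$ and transit time $L\ge1$.

Every $s$-$t$-path has $2m+1$ edges. Any nondecreasing sequence of times in $[0,K]$ for entering the gates and an exit is realized by a non-waiting trip. Sending $c$ packets per time step through the slow exit shows that
$$C(OPT)\le K\,(L+K/c).\tag{1}$$

A set of packets *holds the road until time* $\theta$ if there are gates $j_0\le\dots\le j_{\theta-1}$ such that it fills gate $j_\sigma$ at time $\sigma$ for all $0\le\sigma<\theta$. By induction on $\sigma$, any additional packet then enters gate $j_\sigma$ after time $\sigma$. It therefore cannot enter an exit before time $\theta$.

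▶ **Example 2.** Let $c=L=2$ and $m=K$, and let the packets $0,\dots,K-1$ belong to separate players in this order. Packet $p$ enters each gate $j\le p$ at time $\max\{j,p-1\}$. It enters all later gates and the fast exit at time $p$.

Packets $j$ and $j+1$ fill gate $j$ at time $j$, so the predecessors of $p\geq 1$ hold the road until time $p-1$. Neither exit lets $p$ arrive before time $p+1$, and the profile is an equilibrium. It delivers one packet per time step, although the slow exit alone could deliver two.

## 3 Structure of Nash equilibria

The first lemma says that a player loses nothing by being unable to wait voluntarily. It is implicit in [8, Theorem 4], and we give a proof in Appendix A.

▶ **Lemma 3.** *Fix the strategies of players $1,\dots,i-1$. If $k_i$ trips form a schedule together with the packets of these players, then player $i$ has a strategy whose cost is at most the total arrival time of these trips.*

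▶ **Lemma 4.** *Consider an equilibrium in which some packet arrives after time $\theta$. Every trip that arrives by time $\theta$ uses a slot filled by packets that arrive by time $\theta$.*

**Proof.** Call a packet *late* if it arrives after $\theta$, and let $i$ be the first player with a late packet. Suppose that a trip $Q$ violates the claim. By replacing cycles with waiting, we may assume that its path is simple. Consider the schedule of players $1,\dots,i$.

If this schedule fills no slot of $Q$, replace the trip of a late packet by $Q$. Otherwise, take the last filled slot of $Q$. One of its users is late and hence belongs to player $i$. Let this packet follow $Q$ from that slot on.

In both cases, we obtain a schedule in which only player $i$ is changed and her total arrival time is smaller. By Lemma 3, she has an improving move. ◀

For the upper bounds, fix an equilibrium, an arbitrary reference profile and an index $\ell\le K$. Let $T$ and $H$ be the $\ell$-th smallest arrival times in the equilibrium and in the reference profile, respectively. It suffices to bound $T/H$ for every $\ell$. Fewer than $\ell$ packets arrive by time $T-1$ in the equilibrium, and Lemma 4 applies to every $\theta\le T-1$.

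Take the paths of the $\ell$ earliest packets of the reference profile, and let $Hg_e$ be the number of these paths that contain $e$. A packet that arrives by time $H$ can enter a given edge at no more than $H-S+1\le H$ different times. Hence $g$ is a static flow of value $\gamma=\ell/H$ with
$$g_e\le u_e,\qquad \sum_e g_e\le\gamma D,\qquad \sum_e\tau_eg_e\le\gamma H.\tag{2}$$

From now on, "packet" refers to the equilibrium. The next lemma is our main tool.

▶ **Lemma 5.** *Let the network have width at most $w$, and let $0\le\theta_0\le\theta\le T-1$. Call a slot* closed *if it is filled by packets that arrive by time $\theta$. For each time $\sigma\in[\theta_0,\theta]$, let $Y_\sigma$ be a set of packets, and let $f_\sigma:[0,\infty)\to[0,M]$ be convex and nonincreasing. Put*
$$z_e(\sigma)=|\{p\in Y_\sigma : p\text{ uses }e\}|/u_e.$$
*Suppose that $\sum_{\sigma\in W}f_\sigma(z_e(\sigma))\le\beta$ for every edge $e$ and every interval $W\subseteq[\theta_0,\theta]$ throughout which $e$ is closed, where $\beta\ge0$. Then*
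$$\sum_{\sigma=\theta_0}^{\theta}f_\sigma\bigl(w|Y_\sigma|/\gamma\bigr)\le\beta D+MH.$$

**Proof.** Let $\lambda(v)$ be the earliest time at which $v$ can be reached from $s$ when starting at time $\theta_0$, with waiting allowed and closed slots forbidden. Lemma 4 gives $\lambda(t)>\theta$. Thus, for each $\sigma\in[\theta_0,\theta]$, the edges leaving $\{v:\lambda(v)\le\sigma\}$ contain a minimal cut $B_\sigma$.

Put $X=\sum_{e\in B_\sigma}g_e$, so that $X\ge\gamma$. Each packet uses at most $w$ edges of $B_\sigma$, and $g_e\le u_e$. Hence $\sum_{e\in B_\sigma}g_ez_e(\sigma)\le w|Y_\sigma|$. By Jensen's inequality, and since $f_\sigma$ is nonnegative and nonincreasing,
$$\sum_{e\in B_\sigma}g_ef_\sigma(z_e(\sigma))\ \ge\ Xf_\sigma\bigl(w|Y_\sigma|/X\bigr)\ \ge\ \gamma f_\sigma\bigl(w|Y_\sigma|/\gamma\bigr).\tag{3}$$

Now fix an edge $e=(v,v')$ that occurs in some $B_\sigma$. Let $\mu\ge\lambda(v)$ be the first time at which $e$ is not closed. Whenever $e\in B_\sigma$, we have $\lambda(v)\le\sigma<\lambda(v')\le\mu+\tau_e$. The times in $[\lambda(v),\mu)$ contribute at most $\beta$ to $\sum_\sigma f_\sigma(z_e(\sigma))$. Each of the remaining $\tau_e$ times contributes at most $M$.

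Summing (3) over $\sigma$, the left-hand sides therefore total at most $\sum_eg_e(\beta+M\tau_e)$. By (2), this is at most $\gamma(\beta D+MH)$. ◀

## 4 Efficiency in series-parallel games

▶ **Theorem 6.** *Let $n,K\ge1$ and $D\ge2$. Consider single commodity games on series-parallel networks with at most $n$ players, at most $K$ packets and at most $D$ edges on each $s$-$t$-path. The supremum of their price of anarchy is*
$$\Theta\Bigl(\min\Bigl\{n,\ \sqrt K,\ \frac{D}{\log D}\Bigr\}\Bigr).$$
*The lower bound holds on chains with equal demands.*

We begin with the upper bounds, which we prove for every width.

▶ **Theorem 7.** *In a single commodity game on a network of width at most $w$, the ratio $T/H$, and hence the price of anarchy, is bounded from above by each of the following:*

*(a) $D+1$;*

*(b) $1+2\sqrt{wK}$;*

*(c) $(5+o(1))\,wD/\ln D$, where the $o(1)$ term depends only on $D$ and vanishes as $D\to\infty$.*

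**Proof.** (a) We may assume $T>H$. Start a non-waiting trip on each of the $\ell$ reference paths at each of the times $0,\dots,T-H-1$. By Lemma 4, each of these trips uses a slot filled by packets that arrive by time $T-1$.

A slot of $e$ lies on at most $Hg_e\le Hu_e$ of the trips. The capacities of the filled slots sum to at most $D\ell$, since they are filled by fewer than $\ell$ packets. Hence $\ell(T-H)\le HD\ell$.

(b) Consider a window $[\theta_0,\theta]\subseteq[0,T-1]$ of $2H$ time steps, and let $Y$ be the set of packets that arrive in it. Apply Lemma 5 with $Y_\sigma=Y$ and $f_\sigma(z)=\max\{0,1-z\}$. A closed slot in the window is filled by packets of $Y$, so we may take $\beta=0$ and $M=1$. We obtain $2H(1-w|Y|/\gamma)\le H$, that is,
$$|Y|\ge\frac{\ell}{2wH}.$$
There are $\lfloor T/(2H)\rfloor$ disjoint windows, and fewer than $\ell$ packets arrive in them. Thus $\lfloor T/(2H)\rfloor<2wH$, and so $T<4wH^2$.

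We combine this with the familiar fact that arrivals have no gaps (cf. [9, Lemma 3]). For $S\le\theta\le T-1$, apply Lemma 4 to the non-waiting trip on a shortest path that arrives at time $\theta$. A packet that shares a slot with this trip cannot arrive before $\theta$, so some packet arrives exactly at $\theta$. Hence $T\le S+\ell-1\le H+K$. Together,
$$T/H\le\min\{4wH,\ 1+K/H\}\le1+2\sqrt{wK}.$$

(c) Put $R=T/H$ and $\rho=R/w$. We may assume $\rho>5$ and $R>D/\ln D$. Let $U=\lceil T/2\rceil$, so that $U\ge H$.

Fix $\theta\in[U-1,T-1]$ and put $\theta_0=\theta+1-U$. For $\sigma\in[\theta_0,\theta]$, write $d=\theta+1-\sigma\in[1,U]$. Let $Y_\sigma$ consist of the packets that arrive in $(\theta-2d,\theta]$, and let $N_\theta(d)$ be their number. Define
$$f_\sigma(z)=\max\Bigl\{0,\ \frac1{z+H/\rho}-\frac1d\Bigr\},\qquad M=\frac\rho H.$$

We verify that Lemma 5 applies with $\beta=1$. Let $e$ be closed throughout an interval $W$, and let $\sigma\in W$. Every closed slot at a time at least $\sigma-d=\theta+1-2d$ is filled by packets of $Y_\sigma$. Either all of $W$ lies in this range, or $W$ contains $\sigma-d,\dots,\sigma$. No packet uses $e$ twice, so $z_e(\sigma)\ge\min\{|W|,d\}$. It follows that $f_\sigma(z_e(\sigma))\le1/|W|$, as required.

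Dropping the terms with $d<H$, the lemma gives
$$\sum_{d=H}^{U}\Bigl(\frac1{wN_\theta(d)/\gamma+H/\rho}-\frac1d\Bigr)\le D+\rho.\tag{4}$$

We average (4) over the at least $T/2$ choices of $\theta$. Each of the fewer than $\ell$ packets that arrive by time $T-1$ is counted in $N_\theta(d)$ for at most $2d$ choices. Hence the average of $wN_\theta(d)/\gamma$ is at most $4d\ell w/(T\gamma)=4d/\rho$. By convexity and $H\le d$, the first fraction in (4) has average at least $\rho/(5d)$. Since $\sum_{d=H}^U1/d\ge\ln(R/2)$, we obtain
$$\Bigl(\frac\rho5-1\Bigr)\ln\frac R2\le D+\rho.$$
By (a) and our assumption, $D/\ln D<R\le D+1$, so $\ln(R/2)=(1+o(1))\ln D$. Solving for $\rho$ gives $\rho\le(5+o(1))D/\ln D$. ◀

For the lower bounds, we describe roadblocks by *timetables*. On a gated chain, a timetable for the packets $0,\dots,P-1$, where $P\le K$, consists of integers $0\le r_j(p)\le p$ that are nondecreasing in the gate $j$ and in the packet $p$.

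▶ **Lemma 8.** *For every timetable there is a schedule of non-waiting trips with the following properties.*

*(i) Packet $p$ enters the fast exit at time $p$.*

*(ii) If $r_j(p)=\theta$ for all $p$ in a set $Z$ of $c\delta$ consecutive packets, where $\delta\ge1$ is an integer, then gate $j$ is filled at times $\theta,\dots,\theta+\delta-1$ by packets numbered at most $\max Z$.*

**Proof.** Treat each gate separately and take the packets in order. Let $\sigma_j(p)$ be the first time, not before $r_j(p)$, that is assigned to fewer than $c$ earlier packets. As $r_j$ is nondecreasing in $p$, this is a first-in first-out queue:
$$\sigma_j(p)=\max\{r_j(p),\ \sigma_j(p-1),\ \sigma_j(p-c)+1\},$$
where terms with a negative argument are omitted. Induction on $p$ shows $\sigma_j(p)\le\sigma_{j+1}(p)$ and $\sigma_j(p)\le p$. These entry times therefore extend to a non-waiting schedule satisfying (i).

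Suppose that (ii) fails at a time $\sigma\in[\theta,\theta+\delta)$. Then every packet of $Z$ is assigned a time in $[\theta,\sigma]$, and fewer than $c$ of them are assigned $\sigma$. This accounts for fewer than $c\delta$ packets, a contradiction. ◀

▶ **Lemma 9.** *In the schedule of Lemma 8, let player $i$ own the packets $(i-1)k,\dots,ik-1$. Suppose that her predecessors hold the road until a time $\theta$ with $\theta+L\ge ik$. Then she plays a best response. If all packets belong to separate players, in their given order, then each of these $k$ packets plays a best response.*

**Proof.** The slow exit offers no arrival before time $ik$. The slots that her predecessors leave on the fast exit offer one arrival at each time from $(i-1)k+1$ on. She takes the first $k$ of these, the last at time $ik$. In the same way, a single packet $p$ among them cannot arrive before time $p+1\le ik$. ◀

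A single roadblock already attains the known bound in terms of $n$.

▶ **Theorem 10.** *For every $n$, the supremum of the price of anarchy of $n$-player games on chains is $n$. For equal demands, it is $(n+1)/2$.*

**Proof.** The upper bounds are from [8]. Let $n\ge2$, and let $q$ be large. Give $k=q^3$ packets to each of the first $n-1$ players and $q^4$ packets to the last. Use the gated chain with $m=(n-1)k$, $c=q^2$ and $L=k+c$.

The first $n-1$ players follow the timetable $r_j(p)=\min\{j,p\}$. By Lemma 8, packets numbered below $j+c$ fill gate $j$ at time $j$ whenever $j+c\le(n-1)k$. Thus, for $1\le i\le n-1$, players $1,\dots,i$ hold the road until time $ik-c+1$. By Lemma 9, the first $n-1$ players play best responses. We complete the equilibrium with any best response of player $n$.

The last player cannot arrive before time $nk$ by the slow exit, and fewer than $k$ of her packets can do so by the fast exit. Her cost is at least $(q^4-k)nk=(n-o(1))q^7$. By (1), $C(OPT)\le(1+o(1))q^7$. Letting $q\to\infty$ proves the first claim. The construction for equal demands is in Appendix B. ◀

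This roadblock uses a new gate at every time step. To reach $D/\log D$, we use roadblocks of all sizes. Large ones move slowly and cover most of the time with few gates, and successively smaller ones cover the rest.

▶ **Theorem 11.** *Let $q=2^A\ge4$, and let $k$ be a positive multiple of $q$. There is a game on a chain with $q$ players, $k$ packets per player and at most $8q\log_2q$ edges per path whose price of anarchy exceeds $q/10$. The same holds if each of the $qk$ packets is a separate player.*

**Proof.** Use the gated chain with $c=q$, $L=4k$ and $m=4q(A-1)$. The gates form sections $a=A-1,\dots,1$, in this order. Within section $a$, they are named $(a,\nu)$ for $\nu=0,\dots,4q-1$. For $0\le i<q$, let *fleet* $i$ consist of the packets $ik,\dots,ik+k-1$. It belongs to player $i+1$.

For integers $x\ge0$, define
$$h_a(x)=\max\{0,\ 2^a(\lfloor x/2^a\rfloor-1)\}.$$
This function is nondecreasing in $x$ and satisfies
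$$h_{a+1}(x)\le h_a(x)\le h_{a+1}(x)+2^{a+1}.\tag{5}$$
In section $a$, the predecessors of fleet $i$ will extend their hold on the road from time $kh_{a+1}(i)$ to time $kh_a(i)$.

*The timetable.* For each section $a$ and each multiple $y$ of $2^a$ with $0<y<q$, let the *crew* $Z(a,y)$ consist of the fleets $y-2^{a-1},\dots,y-1$. It has $c\delta_a$ packets, where $\delta_a=2^{a-1}k/q$. Its *duty time* at gate $(a,\nu)$ is
$$\vartheta(a,\nu,y)=\min\{kh_{a+1}(y)+\nu\delta_a,\ kh_a(y)\}.$$

Let $r_{(a,\nu)}(p)$ be the largest duty time $\vartheta(a',\nu',y')$ such that gate $(a',\nu')$ is not after gate $(a,\nu)$ and the first packet of $Z(a',y')$ is at most $p$. If there is no such duty time, set $r_{(a,\nu)}(p)=0$.

These numbers are nondecreasing in the gate and in the packet. Moreover, $\vartheta(a',\nu',y')\le k(y'-2^{a'})$, which is less than the number of the first packet of $Z(a',y')$. Hence $r_{(a,\nu)}(p)\le p$, and we have a timetable.

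*Duties do not conflict.* We claim that
$$r_{(a,\nu)}(p)=\vartheta(a,\nu,y)\qquad\text{for all }p\in Z(a,y).\tag{6}$$
The right-hand side occurs in the maximum that defines the left-hand side. Any competing triple $(a',\nu',y')$ satisfies $a'\ge a$ and $y'-2^{a'-1}<y$.

If $a'=a$, then $y'\le y$ and $\nu'\le\nu$, so its duty time is no larger.

If $a'>a$, it suffices to show $h_{a'}(y')\le h_{a+1}(y)$. For $y'\le y$, this follows from monotonicity and (5). Otherwise $y$, a multiple of $2^a$, lies strictly between the consecutive multiples $y'-2^{a'-1}$ and $y'$ of $2^{a'-1}$. Then $a+1\le a'-1$, and
$$h_{a+1}(y)\ \ge\ h_{a'-1}(y'-2^{a'-1})\ =\ y'-2^{a'}\ =\ h_{a'}(y').$$
This proves (6).

*The road is held.* Take the schedule of Lemma 8. Fix a fleet $i$ and a section $a$, and put $y=2^a\lfloor i/2^a\rfloor$. Then $h_a(y)=h_a(i)$ and $h_{a+1}(y)=h_{a+1}(i)$.

Consider a time $\sigma$ with $kh_{a+1}(i)\le\sigma<kh_a(i)$. If such a time exists, then $y>0$. Let
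$$\nu=\lfloor(\sigma-kh_{a+1}(i))/\delta_a\rfloor.$$
By (5), we have $\nu<4q$. Also, $\sigma\in[\vartheta(a,\nu,y),\vartheta(a,\nu,y)+\delta_a)$. By (6) and Lemma 8, gate $(a,\nu)$ is filled at time $\sigma$ by fleets numbered below $y\le i$.

These gates advance monotonically with $\sigma$, and $h_A(i)=0$. Therefore the predecessors of fleet $i$ hold the road until time $kh_1(i)\ge k(i-3)$. Since $k(i-3)+L=(i+1)k$, Lemma 9 shows that the profile is an equilibrium, both for fleets and for single packets.

*The costs.* The arrival times are $1,\dots,K$ with $K=qk$, so the social cost exceeds $Kqk/2$. By (1), $C(OPT)\le5kK$. Finally, each path has $8q(A-1)+1\le8q\log_2q$ edges. ◀

**Proof of Theorem 6.** The upper bound follows from [8, Theorem 9] and Theorem 7 with $w=1$.

For the lower bound, let $\mu=\min\{n,\sqrt K,D/(8\log_2D)\}$. If $\mu<4$, a single edge with one packet suffices. Otherwise, let $q$ be the largest power of two not exceeding $\mu$, and apply Theorem 11 with $k=q$. The game has $q\le n$ players, $q^2\le K$ packets and at most $8q\log_2q\le D$ edges per path. Its PoA exceeds $\mu/20$. ◀

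The last statement of Theorem 11 also settles the case of single-packet players, as studied in [3].

▶ **Corollary 12.** *For single commodity games on series-parallel networks with at most $n$ players, one packet per player and at most $D\ge2$ edges per path, the worst price of anarchy is $\Theta(\min\{\sqrt n,D/\log D\})$.*

▶ **Remark.** Theorem 7 compares arrival times rank by rank with an arbitrary profile, so it also bounds the makespan ratio. In Theorem 11, the equilibrium makespan is $qk$, while $5k$ is achievable.

Zero transit times are not needed for the lower bound $\Omega(\min\{n,D/\log D\})$. Adding one to every transit time of the gated chain shifts all arrival times by $2m+1$ and preserves the equilibria. For $k\ge2m+1$, the ratio in Theorem 11 still exceeds $q/12$.

## 5 Efficiency beyond series-parallel networks

The Braess graph $BG(b)$ has $b$ *rails* $(x_j,y_j)$. Its source is joined to every $x_j$, every $y_j$ is joined to its sink, and there are edges $(y_j,x_{j+1})$ for $j<b$. It contains $b$ disjoint source-sink paths and a zigzag path through all rails. Its longest path has $2b+1$ edges.

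On $BG(b)$, a game with $b$ single-packet players has PoA $(b+1)/2$ [8, Section 4]. Together with Theorem 7(a) and [8, Theorem 9], this gives the following.

▶ **Corollary 13.** *For single commodity games on arbitrary networks with at most $n$ players, at most $K$ packets and at most $D$ edges per simple path, the worst price of anarchy is $\Theta(\min\{n,K,D\})$.*

Combining the zigzag with the roadblock shows how the dependence on the number of packets grows from $\sqrt K$ to $K$ with the width.

▶ **Theorem 14.** *Let $n\le K$ and $w\ge1$. For single commodity games with at most $n$ players and at most $K$ packets on networks of width at most $w$, the worst price of anarchy is $\Theta(\min\{n,\sqrt{wK}\})$.*

**Proof.** The upper bound follows from Theorem 7(b) and [8, Theorem 9].

Put $b=\max\{1,\lfloor(w-1)/2\rfloor\}$, so that $b\ge w/4$ and $BG(b)$ has width at most $w$. Let $q=\min\{n,\lfloor\sqrt{bK/2}\rfloor\}$. We may assume $q\ge1$, since the claim is trivial otherwise. Take $q$ players with $k=\lceil q/b\rceil$ packets each. Their total number $K'=qk$ is at most $\max\{q,2q^2/b\}\le K$.

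Start with the gated chain with $m=K'$, $c=k$ and $L=2k$. Replace each gate by a copy of $BG(b)$ whose edges have capacity $c$ and transit time $0$. Raise the capacity of the slow exit to $bc$. The width is at most $w$, because a minimal cut lies in a single part of the series composition.

Follow the timetable $r_j(p)=\min\{j,p\}$, crossing each Braess graph on its zigzag path. Whenever a gate was filled, all rails of its replacement are now filled. Every path crosses a rail in each copy, so the road is held just as before. As in Theorem 10, players $1,\dots,i$ hold it until time $ik-c+1$, and the argument of Lemma 9 shows that the profile is an equilibrium. Its cost exceeds $K'qk/2$.

Using the disjoint paths, we can send $bc$ packets per time step through the slow exit. Hence $C(OPT)\le K'(2k+q/b)\le3kK'$, and the PoA exceeds $q/6$. ◀

For every fixed width, Theorems 7 and 11 give the same three-parameter bound as in Theorem 6. We leave open the precise dependence on $D$ when the width grows with $D$, as well as the leading constants of $\sqrt K$ and $D/\log D$.

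## A Proof of Lemma 3

Consider all families of $k_i$ trips that fit into the capacity left by players $1,\dots,i-1$ and whose total arrival time is at most the given value. Choose one with the fewest edge traversals and, subject to this, the smallest sum of entry times.

View this family as an integral flow in the time-expanded network with waiting arcs, with all units starting at $(s,0)$. The flow is acyclic, since deleting a cycle would save traversals. Thus every decomposition into trips is again a minimizer.

Number the packets and decompose the flow by processing the nodes $(v,\sigma)$ in topological order. At each node, assign the units that leave along edges to the lowest-numbered packets present, and let the others wait. The resulting paths are simple, because a cycle could be replaced by waiting.

Suppose that packet $p$ waits at $v$ from time $\sigma$ to $\sigma+1$, and that its next edge is $e$. The slot $(e,\sigma)$ must be filled. Otherwise $p$ could enter $e$ at time $\sigma$ and wait at its head instead, which would lower the sum of entry times. By the choice of the decomposition, the slot is filled by packets of players $1,\dots,i-1$ and lower-numbered packets of player $i$.

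Now let player $i$ list these paths in order, all with release time zero. By induction on $p$, the embedding reproduces the trip of packet $p$. Every slot that $p$ skips is filled by previously embedded packets, and every slot that it uses has room for it. ◀

## B Equal demands in Theorem 10

Let $q\ge2$, $b=q^2$ and $F=q^3$. Use the gated chain with $m=nF$, $c=b+1$ and $L=F+1$, but lower the capacity of the slow exit to $b$. Index the players' fleets by $i=0,\dots,n-1$. Put $b_0=b-1$ and $b_i=b$ for $i\ge1$. Fleet $i$ consists of three kinds of packets.

- At each time in $[iF,iF+b_i)$, $b$ *slow packets* pass all gates and enter the slow exit.
- At each time in $[iF+b,(i+1)F)$, one *fast packet* passes all gates and enters the fast exit. For $i=0$, the interval is $[0,F)$ instead.
- A *crew* of $b$ packets enters each gate $j<(i+1)F$ at time $\max\{j,iF+b_i\}$. For $\nu=0,\dots,b-1$, its $\nu$-th packet enters all remaining gates and the fast exit at time $(i+1)F+\nu$.

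Each fleet has $b^2+F$ packets.

*Feasibility.* Consider a time $\sigma\in[iF,(i+1)F)$. The packets entering gates at time $\sigma$ are either $b$ slow packets or the crew of fleet $i$, together with the single packet that enters the fast exit at time $\sigma$. After time $nF-1$, at most one packet enters gates per time step. Hence all capacities are respected.

The single packet is a fast packet of fleet $i$ or a crew member of fleet $i-1$. In both cases it enters gate $\sigma$ at time $\sigma$, as do the other $b$ packets. So gate $\sigma$ is filled at time $\sigma$ by fleets $0,\dots,i$.

*Equilibrium.* The predecessors of fleet $i$ hold the road until time $iF$. For $i\ge1$, they also fill the fast exit at all times before $iF+b$. Fleet $i$ uses all remaining exit capacity that is reachable under these restrictions and gives an arrival before time $(i+1)F+b$. None of its packets arrives after that time. It therefore plays a best response.

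*Costs.* Fleet $i$ has at least $b(b-1)$ slow packets, and each arrives after time $(i+1)F$. The social cost is thus at least
$$b(b-1)F\,\frac{n(n+1)}2=(1-o(1))\,q^7\,\frac{n(n+1)}2.$$
As in (1), $C(OPT)\le K(L+K/b)=(1+o(1))\,nq^7$. Letting $q\to\infty$ shows that the supremum of the PoA is at least $(n+1)/2$. ◀
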